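\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Stationarity for all players and quadratic convergence in a descent Newton method for Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Jacobi-type Newton method of Bueno, Haeser and Kolossoski, every step decreases each player's objective, evaluated at the predicted decision of the opponent. Their main theorem shows that the limit of a convergent sequence of iterates is stationary for at least one of the two players. We show that it can fail to be stationary for the other, even in a polynomial game with strongly convex players. We then remove this failure by correcting the Newton direction, without relaxing any descent condition. For any number of players with twice continuously differentiable objectives, the corrected method has step-sizes bounded away from zero on bounded sets, and the limit of a convergent sequence is stationary for all players. Near a regular equilibrium the unit step is accepted and, if the Hessians are Lipschitz, convergence is quadratic, however strong the coupling. Finally, we give a variant that keeps the descent conditions and the local rate, and drives all gradients to zero in non-convex weighted potential games and in monotone games, without assuming that the iterates converge.
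\end{abstract}

\noindent{\bf MSC} 49M15, 65K05, 90C30, 91A10

\section{Introduction}

We study the unconstrained Nash Equilibrium Problem (NEP) with $N\ge2$ players, in which player $i$ faces the problem
\begin{equation}\label{nep}
\mathop{\rm Minimize}_{x_i\in\R^{n_i}}\ f_i(x_i,x_{\neg i}).
\end{equation}
Here $x_{\neg i}$ collects the decisions of the other players, $n=n_1+\dots+n_N$, and $f_i\colon\R^n\to\R$ is twice continuously differentiable and need not be convex. We call $x$ stationary for player $i$ if $g_i(x):=\nabla_{x_i}f_i(x)$ vanishes, and stationary if this holds for all $i$. Every local equilibrium is stationary. See \cite{FK} for a survey.

Newtonian methods for NEPs usually work on the first-order system. Recent examples are the method of Diao, Dai and Zhang \cite{DDZ}, globalized by a merit function under a condition that includes a uniformly invertible Jacobian, and that of Bemporad and Tatarenko \cite{BT} for strongly monotone games. For monotone equations, a globally convergent Newton method with a projection step was given by Solodov and Svaiter \cite{SS}. Other works use the minimization structure of \eqref{nep}. Yuan \cite{Yuan} gives each player a trust region, Gupta et al.\ \cite{Gupta} treat non-convex zero-sum games, and Zhang and Tsiotras \cite{ZT} correct the inertia of each player's matrix, proving local quadratic convergence and the instability of weakly coupled saddle points. These methods do not require a player's move to be an improvement against the new decisions of the others.

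That requirement is the basis of the method of Bueno, Haeser and Kolossoski \cite{BHK}, which we call the BHK method. Their main result \cite[Theorem 4.1]{BHK}\footnote{We follow the numbering of the revised text of \cite{BHK}, in which the convergence analysis is Section 4.} states that if the iterates converge, then the limit is stationary for at least one player. It is stationary for both if the step-sizes are assumed to stay away from zero. They leave open whether such a bound can be guaranteed in general, possibly by adapting the algorithm. Their local result \cite[Proposition 4.4]{BHK} gives a linear rate, assuming a step-size bound and weak coupling, and they show that the unit step can be rejected arbitrarily close to a solution. They also point out that their analysis does not extend to potential games.

In this paper we answer these questions as follows.
\begin{itemize}
\item The BHK method can converge to a non-stationary point, from almost every point of an open set (Example \ref{ex:jam}), and also with strongly convex players and exact Hessians (Example \ref{ex:strong}). This happens only if a mixed Hessian has a nontrivial kernel at the limit (Proposition \ref{prop:bhk}).
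\item After a correction of the direction, the same descent conditions are met with step-sizes that are uniformly positive on bounded sets. Limits are then stationary for all $N$ players, and the local rate is quadratic without weak coupling (Theorem \ref{thm:main}, our main result).
\item A variant of the corrected method is globally convergent in weighted potential games \cite{MS} and in weighted monotone games \cite{Rosen}, without knowing the class or the weights (Theorem \ref{thm:global}).
\end{itemize}

The linear system and the descent conditions are those of \cite{BHK}. With identity diagonal blocks, the system is also that of competitive gradient descent \cite{SA,Ma}. The correction borrows from Gauss--Seidel sweeps and from the Gauss--Southwell rule of treating the largest component first. Its new feature is a blockwise relative error estimate (Lemma \ref{lem:key}). The global variant adapts three known devices: the linearized proximal step \cite{Rock,KK,SS}, step-sizes controlled by an accumulated sum of squares, as in \cite{Lin}, and a summable allowance for fast steps, in the spirit of \cite{TP}.

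Section \ref{sec:alg} presents the algorithm and Section \ref{sec:well} shows that it is well defined. Section \ref{sec:conv} contains the convergence results. Section \ref{sec:ex} compares the original and corrected methods on examples, and Section \ref{sec:final} closes with some remarks.

{\bf Notation:} We write $g=(g_1,\dots,g_N)$ and $J$ for its Jacobian, with blocks $J_{ij}=\nabla^2_{x_ix_j}f_i$. For sets of players $S,S'$, the symbols $v_S$ and $A_{SS'}$ denote the corresponding subvector and submatrix. The norm $\|\cdot\|$ is Euclidean or spectral, and $B(x,r)$ is a closed ball. Along a sequence of iterates, $g^k:=g(x^k)$ and $s^k:=x^{k+1}-x^k$.

\section{A Corrected Descent Newton Algorithm for the $N$-Player Nash Equilibrium Problem}\label{sec:alg}

Fix a point $x$, a trial step-size $t\in(0,1]$ and symmetric positive definite matrices $H_i$. Given a direction $d$, the predicted gradient of player $i$ is
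\[
p_i:=g_i(x_i,x_{\neg i}+td_{\neg i}).
\]
The descent conditions of \cite{BHK}, with parameters $\alpha\in(0,1)$ and $\theta,\gamma>0$, are
\begin{align}
f_i(x+td)&\le f_i(x_i,x_{\neg i}+td_{\neg i})+\alpha t\,p_i^Td_i,\label{armijo}\\
p_i^Td_i&\le-\theta\|p_i\|\,\|d_i\|,\label{angle}\\
\gamma\|p_i\|&\le\|d_i\|.\label{size}
\end{align}
Ideally $H_id_i=-p_i$ for all $i$. Linearizing these equations at $d=0$ gives
\begin{equation}\label{system}
Az=-g(x),\qquad A_{ii}:=H_i,\qquad A_{ij}:=tJ_{ij}(x)\quad(i\ne j).
\end{equation}

The BHK method has $N=2$ and chooses $H_1,H_2$ once per iteration. It tries $t=1,\frac12,\frac14,\dots$, skipping singular systems, and moves to $x+tz$ as soon as $d=z$ satisfies \eqref{armijo}--\eqref{size} for both players. A player with $g_i(x)=0$ is exempt from \eqref{size}. As a safeguard, the mixed Hessian of such a player is also replaced by zero once $t$ falls below a threshold. The next example shows that this method may stall.

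\begin{example}\label{ex:jam}\rm
Let $f_1(x)=\frac12x_1^2x_2^2$ and $f_2(x)=\frac12x_2^2+x_2$. Both players are convex, and the only stationary point is the equilibrium $(0,-1)$, where $J=I$. Apply the BHK method with $H_1=H_2=1$ at $x=(u,y)$, where $u\ne0$ and $y\in(0,1)$ is irrational. With $h:=t(1+y)$,
\[
d_2=-(1+y),\qquad d_1=-uy(y-2h),\qquad p_1=u(y-h)^2.
\]
Since $t$ is rational, $h\ne y$, so $p_1\ne0$. Then \eqref{angle} and \eqref{size} require $p_1d_1<0$, that is, $h<y/2$. The next iterate therefore satisfies
\[
y^+=y-h\in(0,y),\qquad u^+/u=1-ty(y-2h)\in(0,1),
\]
and $y^+=(1-t)(1+y)-1$ is again irrational. By induction both coordinates are monotone and bounded. Hence the iterates converge to a point with $x_2\ge0$, where $g_2\ge1$. This occurs for almost every initial point in $\R\times(0,1)$.
\end{example}

The cause is that the linearization error of a player with a small move is governed by the larger move of the opponent. We therefore let the player with the largest component commit to it first. The remaining players recompute their directions from the true gradients at the resulting point, the largest of them commits, and so on. In this way, each player only has to predict moves that are not much larger than their own.

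When $N\ge3$, the reduced systems may be singular even if $A$ is not, so we solve them as follows. Let $G=\sum_j\mu_ju_jv_j^T$ be a singular value decomposition of a square matrix. Given a vector $b$, a guess $\zeta$ and $\sigma>0$, put $q:=G\zeta+b$ and
\begin{equation}\label{corr}
{\cal C}(G,b,\zeta,\sigma):=\zeta+\sum_jc_jv_j,\qquad
c_j:=\begin{cases}-u_j^Tq/\mu_j,&\mu_j\ge\sigma,\\[2pt]
{\rm sgn}(v_j^T\zeta)\,|u_j^Tq|/\sigma,&\mu_j<\sigma,\end{cases}
\end{equation}
where ${\rm sgn}(0):=1$. If all $\mu_j\ge\sigma$, this is simply $-G^{-1}b$.

\begin{algo}[Corrected descent Newton algorithm]\label{alg1}\rm\
\begin{description}
\item[Step 0.] Choose $x^0\in\R^n$, $0<\lambda\le\Lambda$, $\alpha\in(0,1)$, $\beta\in(0,\frac12]$ and $\theta,\gamma>0$. Set $k:=0$.
\item[Step 1.] If $g^k=0$, stop. Otherwise set $x:=x^k$ and $t:=1$.
\item[Step 2.] Choose symmetric matrices $H_i$ with eigenvalues in $[\lambda,\Lambda]$. If the matrix $A$ in \eqref{system} is singular, halve $t$ and repeat this step.
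\item[Step 3.] Solve \eqref{system}. Set $d:=z$, $y:=x$, $S:=\{1,\dots,N\}$ and
\[
\kappa:=\frac{\beta\lambda}{8N^{3/2}\|A\|},\qquad \sigma_\ell:=\|A\|\,\kappa^{N+1-\ell},\quad \ell=1,\dots,N.
\]
\item[Step 4.] For $\ell=1,\dots,N-1$, select $i\in S$ with largest $\|d_i\|$ and set, in this order,
\[
y_i:=x_i+td_i,\qquad S:=S\setminus\{i\},\qquad d_S:={\cal C}(A_{SS},g_S(y),d_S,\sigma_{\ell+1}).
\]
\item[Step 5.] If one of \eqref{armijo}--\eqref{size} fails for some player, halve $t$ and return to Step 2.
\item[Step 6.] Set $t_k:=t$, $d^k:=d$, $x^{k+1}:=x^k+t_kd^k$ and $k:=k+1$. Return to Step 1.
\end{description}
\end{algo}

There is no safeguard, and no player is exempt from \eqref{size}. Since $\|A\|\ge\|H_1\|\ge\lambda$, we have $\sigma_1<\dots<\sigma_N<\lambda/2$. Thus, for two players with $\|z_2\|>\|z_1\|$, Step 4 reduces to
\[
d_2=z_2,\qquad d_1=-H_1^{-1}g_1(x_1,x_2+tz_2),
\]
which costs one extra partial gradient and one solve with $H_1$.

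\section{Well Definiteness of the Algorithm}\label{sec:well}

We now show that Step 5 accepts every $t$ below a threshold that depends only on the parameters and on a local bound for $J$. In contrast, the threshold in \cite[Proposition 3.1]{BHK} tends to zero with the ratio of the smaller to the larger of the two gradient norms. The following assumption is in force from now on. It covers the parameter choices of that proposition.

\begin{assump}\label{ass}
All matrices $H_i$ are symmetric with eigenvalues in $[\lambda,\Lambda]$, and $\gamma\le\frac{2}{3\Lambda}$, $\theta\le\frac{\lambda}{3\Lambda}$.
\end{assump}

First we reduce the descent conditions to a relative error bound for each player.

\begin{lemma}\label{lem:tests}
Suppose that, for some $\beta\in(0,\frac12]$,
\begin{equation}\label{rel}
\|H_id_i+p_i\|\le\beta\lambda\|d_i\|.
\end{equation}
Then $p_i^Td_i\le-\frac\lambda2\|d_i\|^2$, and \eqref{angle} and \eqref{size} hold. Condition \eqref{armijo} also holds if
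\begin{equation}\label{curv}
t\,d_i^TJ_{ii}(y)d_i\le2(1-\alpha)(1-\beta)\,d_i^TH_id_i\quad\text{for all }y\in B(x,t\|d\|),
\end{equation}
in particular if $t\|J(y)\|\le(1-\alpha)\lambda$ on this ball.
\end{lemma}
{\bf Proof:} By \eqref{rel}, $\|p_i\|\le\frac32\Lambda\|d_i\|$, which gives \eqref{size}. Moreover,
\[
-p_i^Td_i\ge(1-\beta)d_i^TH_id_i\ge\frac\lambda2\|d_i\|^2\ge\frac{\lambda}{3\Lambda}\|p_i\|\,\|d_i\|,
\]
which gives \eqref{angle}. By Taylor's theorem, for some $y\in B(x,t\|d\|)$,
\[
f_i(x+td)-f_i(x_i,x_{\neg i}+td_{\neg i})=tp_i^Td_i+\frac{t^2}{2}d_i^TJ_{ii}(y)d_i.
\]
Under \eqref{curv}, the last term is at most $-(1-\alpha)tp_i^Td_i$.
\halmos

Next we record the properties of the map \eqref{corr}.

\begin{lemma}\label{lem:corr}
The vector $\zeta^+:={\cal C}(G,b,\zeta,\sigma)$ satisfies
\[
\|\zeta^+-\zeta\|\le\|q\|/\sigma,\qquad\|G\zeta^++b\|\le2\min\{\|q\|,\ \sigma\|\zeta^+\|\}.
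\]
\end{lemma}
{\bf Proof:} The first bound follows from $|c_j|\le|u_j^Tq|/\sigma$. For the second, note that $u_j^T(G\zeta^++b)=u_j^Tq+\mu_jc_j$. This vanishes if $\mu_j\ge\sigma$. Otherwise its modulus is at most $2|u_j^Tq|=2\sigma|c_j|\le2\sigma|v_j^T\zeta^+|$, because $c_j$ and $v_j^T\zeta$ do not have opposite signs. Summing squares completes the proof.
\halmos

The main estimate says that Step 4 achieves \eqref{rel} for all players at once, however different the sizes of their moves.

\begin{lemma}\label{lem:key}
Let $z$ and $d$ be given by Steps 3 and 4, and let $\epsilon\ge0$ satisfy
\begin{equation}\label{eps}
t\|J(y)-J(x)\|\le\epsilon\quad\text{for all }y\in B(x,2t\|z\|).
\end{equation}
Suppose that either
\[
\text{\rm(a)}\ \ t\|J(x)\|\le\frac\lambda4\ \text{ and }\ \epsilon\le\frac{\beta\lambda}{3N},\qquad\text{or}\qquad\text{\rm(b)}\ \ \epsilon\le\sigma_1.
\]
Then \eqref{rel} holds for every $i$, $\|d\|\le2\|z\|$, and $\|d-z\|\le K\epsilon\|z\|$, where $K=4N/\lambda$ in case {\rm(a)} and $K=2^{N+1}/\sigma_1$ in case {\rm(b)}.
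\end{lemma}
{\bf Proof:} Number the players in the order in which they leave $S$, the remaining one being $N$, and let $S_\ell:=\{\ell,\dots,N\}$. Let $z^\ell,y^\ell\in\R^n$ be the values of $d$ and $y$ after $\ell-1$ rounds of Step 4, and let $d$ denote the final direction. Thus $z^1=z$, $z^N=d$, $z^\ell_j=d_j$ for $j\le\ell$, and
\[
y^\ell=x+t(d_1,\dots,d_{\ell-1},0,\dots,0).
\]
Define
\[
a_\ell:=\|d_\ell\|=\max_{j\ge\ell}\|z_j^\ell\|,\qquad r^\ell:=A_{S_\ell S_\ell}z^\ell_{S_\ell}+g_{S_\ell}(y^\ell).
\]
Then $r^1=0$, and Lemma \ref{lem:corr} gives
\begin{equation}\label{res}
\|r^\ell\|\le2\sqrt N\sigma_\ell a_\ell.
\end{equation}
In case (a), the off-diagonal part of $A$ has norm at most $2t\|J(x)\|\le\lambda/2$, so
\begin{equation}\label{pd}
v^TAv\ge\tfrac\lambda2\|v\|^2\quad\text{for all }v\in\R^n.
\end{equation}
In that case the singular values of every $A_{SS}$ are at least $\lambda/2$, all reduced systems are solved exactly, and $r^\ell=0$.

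Put $\eta:=2\epsilon/\lambda$ in case (a) and $\eta:=3\sqrt N\kappa$ in case (b). In both cases $\eta\le\frac1{2N}$, so $(1+\eta)^N<2$. We claim that
\begin{equation}\label{claim}
\|z^{\ell+1}-z^\ell\|\le\eta a_\ell,\qquad\ell=1,\dots,N-1.
\end{equation}
Assume this for all indices $m<\ell$. Then $a_{m+1}\le(1+\eta)a_m$ for these indices, and hence $\|z^\ell-z\|\le2N\eta a_1\le\|z\|$. It follows that $y^\ell$ and $y^{\ell+1}$ lie in the ball in \eqref{eps}. With $S=S_{\ell+1}$, the vector $q$ used in round $\ell$ is
\[
q^\ell:=A_{SS}z^\ell_S+g_S(y^{\ell+1})=r^\ell_S+\big[g_S(y^{\ell+1})-g_S(y^\ell)-tJ_{S\ell}(x)d_\ell\big].
\]
By \eqref{eps} and the mean value inequality,
\begin{equation}\label{q}
\|q^\ell\|\le\|r^\ell\|+\epsilon a_\ell.
\end{equation}
In case (a) we obtain $\|z^{\ell+1}-z^\ell\|=\|A_{SS}^{-1}q^\ell\|\le2\epsilon a_\ell/\lambda$. In case (b), Lemma \ref{lem:corr} and \eqref{res} give
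\[
\|z^{\ell+1}-z^\ell\|\le\frac{2\sqrt N\sigma_\ell+\sigma_1}{\sigma_{\ell+1}}\,a_\ell\le3\sqrt N\kappa a_\ell.
\]
This proves \eqref{claim}. Consequently, for every $\ell$,
\begin{equation}\label{tail}
a_m\le2a_\ell\quad(m\ge\ell),\qquad\|d-z^\ell\|\le2N\eta a_\ell.
\end{equation}
Taking $\ell=1$ gives $\|d\|\le2\|z\|$, and also the bound on $\|d-z\|$ in case (a).

In case (b), Lemma \ref{lem:corr} gives $\|r^{\ell+1}\|\le2\|q^\ell\|$, so \eqref{q} yields $\|q^{\ell+1}\|\le2\|q^\ell\|+2\epsilon a_1$. By induction, $\|q^\ell\|\le(2^{\ell+1}-2)\epsilon a_1$. Therefore $\|d-z\|\le\sum_{\ell<N}\|q^\ell\|/\sigma_1\le2^{N+1}\epsilon\|z\|/\sigma_1$.

It remains to prove \eqref{rel} for player $\ell$. Let $S=S_{\ell+1}$, which is empty if $\ell=N$. The point $(x_\ell,x_{\neg\ell}+td_{\neg\ell})$ lies in the ball in \eqref{eps}, and differs from $y^\ell$ only by $td_S$ in the blocks of $S$. Hence
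\[
p_\ell=g_\ell(y^\ell)+A_{\ell S}d_S+e,\qquad\|e\|\le\epsilon\|d_S\|\le2\sqrt N\epsilon a_\ell.
\]
Since $r^\ell_\ell=H_\ell d_\ell+A_{\ell S}z^\ell_S+g_\ell(y^\ell)$, we have $H_\ell d_\ell+p_\ell=r^\ell_\ell+A_{\ell S}(d_S-z^\ell_S)+e$. By \eqref{tail},
\[
\|H_\ell d_\ell+p_\ell\|\le\|r^\ell\|+\big(2N\eta\|A_{\ell S}\|+2\sqrt N\epsilon\big)a_\ell.
\]
In case (a), $r^\ell=0$ and $\|A_{\ell S}\|\le\lambda/4$, so the right-hand side is at most $(N+2\sqrt N)\epsilon a_\ell\le\beta\lambda a_\ell$. In case (b), $\epsilon\le\sigma_\ell\le\kappa\|A\|$, so it is at most
\[
(4\sqrt N+6N^{3/2})\kappa\|A\|a_\ell\le8N^{3/2}\kappa\|A\|a_\ell=\beta\lambda a_\ell.
\]
\halmos

Let $B_k:=B(x^k,1+\|g^k\|)$ and $L_k:=\max\{1,\max_{y\in B_k}\|J(y)\|\}$. These constants are bounded along any bounded subsequence of iterates, and along the whole sequence if $J$ is bounded on $\R^n$. Step 4 never changes the largest block of $z$, so every trial direction satisfies
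\begin{equation}\label{lower}
\|z\|\le\sqrt N\|d\|,\qquad\|g^k\|\le\|A\|\,\|z\|\le\sqrt N(\Lambda+2L_k)\|d\|.
\end{equation}

\begin{proposition}\label{prop:well}
At iteration $k$, let the trial step-size satisfy
\[
t\le\bar t_k:=\frac{\lambda}{L_k}\min\Big\{\frac{\beta}{6N},\,1-\alpha\Big\}.
\]
Then $A$ is non-singular,
\begin{equation}\label{length}
t\|d\|\le2t\|z\|\le4t\|g^k\|/\lambda\le\|g^k\|,
\end{equation}
and \eqref{rel} and \eqref{armijo}--\eqref{size} hold for all players. Hence Algorithm \ref{alg1} is well defined and $t_k\ge\min\{1,\bar t_k/2\}$.
\end{proposition}
{\bf Proof:} Since $t\le tL_k\le\lambda/4$, inequality \eqref{pd} holds. Thus $\|z\|\le2\|g^k\|/\lambda$, which gives the last two inequalities in \eqref{length}. In particular, the ball in \eqref{eps} lies in $B_k$. Case (a) of Lemma \ref{lem:key} then applies with $\epsilon=2tL_k$, and gives \eqref{rel} and $\|d\|\le2\|z\|$. As $tL_k\le(1-\alpha)\lambda$, Lemma \ref{lem:tests} gives \eqref{armijo}--\eqref{size}.
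\halmos

\section{Convergence Analysis}\label{sec:conv}

We assume that no iterate is stationary, so that the sequences are infinite. We call $x^*$ a \emph{regular equilibrium} if $g(x^*)=0$, $J(x^*)$ is non-singular, and the eigenvalues of every $J_{ii}(x^*)$ lie in $(\lambda,\Lambda)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_N$ be twice continuously differentiable, let Assumption \ref{ass} hold, and let $\{x^k\}$ and $\{t_k\}$ be generated by Algorithm \ref{alg1}.
\begin{itemize}
\item[i)] Whenever $L_k\le L$,
\[
t_k\ge t_{\min}:=\min\Big\{1,\frac{\beta\lambda}{12NL},\frac{(1-\alpha)\lambda}{2L}\Big\},\qquad
\|g^k\|\le\frac{\sqrt N(\Lambda+2L)}{t_{\min}}\|s^k\|.
\]
In particular, the step-sizes are bounded away from zero along every bounded subsequence.
\item[ii)] If $x^k\to x^*$ and $s^k\to0$ along a subsequence, in particular if the whole sequence converges to $x^*$, then $\nabla_{x_i}f_i(x^*)=0$ for all $i=1,\dots,N$.
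\item[iii)] Let $x^*$ be a regular equilibrium and $(1-\alpha)(1-\beta)>\frac12$. Suppose that the trial $t=1$ uses $H_i=J_{ii}(x^k)$ for all $i$ when $x^k$ is near $x^*$. Once an iterate is sufficiently close to $x^*$, all later steps have $t_k=1$ and $x^k\to x^*$ Q-superlinearly. The rate is Q-quadratic if $J$ is Lipschitz near $x^*$.
\end{itemize}
\end{theorem}
{\bf Proof:} Item (i) follows from Proposition \ref{prop:well} and \eqref{lower}. Along the subsequence in (ii), $L_k$ is bounded, so (i) gives $g^k\to0$ and hence $g(x^*)=0$.

For (iii), let $\mu:=2\|J(x^*)^{-1}\|$, $\delta_k:=\|x^k-x^*\|$ and
\[
\omega_k:=\max\{\|J(y)-J(x^k)\|:\ y\in B(x^k,4\delta_k)\}.
\]
By continuity, $\omega_k$ is as small as we wish when $\delta_k$ is small. Consider the trial $t=1$, for which $A=J(x^k)$. For small $\delta_k$ we have $\|A^{-1}\|\le\mu$, so
\[
\|x^k+z-x^*\|\le\mu\|g(x^*)-g^k-J(x^k)(x^*-x^k)\|\le\mu\omega_k\delta_k,
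\]
and $\|z\|\le2\delta_k$. Thus \eqref{eps} holds with $\epsilon=\omega_k$. Since $\|A\|$ is bounded near $x^*$, $\sigma_1$ is bounded away from zero there. Hence case (b) of Lemma \ref{lem:key} applies for small $\delta_k$. It gives \eqref{rel}, $\|d\|\le4\delta_k$ and
\begin{equation}\label{rate}
\|x^k+d-x^*\|\le C\omega_k\delta_k,
\end{equation}
with $C$ independent of $k$. For $y\in B(x^k,\|d\|)$ we have $d_i^TJ_{ii}(y)d_i\le(1+\omega_k/\lambda)d_i^TH_id_i$. Since $2(1-\alpha)(1-\beta)>1$, this implies \eqref{curv} for small $\delta_k$, and the trial is accepted.

Choose a ball around $x^*$ in which all of the above holds and $C\omega_k\le\frac14$. By \eqref{rate}, the iterates cannot leave it and converge superlinearly. If $J$ is Lipschitz near $x^*$, then $\omega_k=O(\delta_k)$.
\halmos

Every $\alpha<\frac12$ is allowed in (iii) if $\beta$ is small, as in Newton's method for optimization.

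Example \ref{ex:jam} shows that item (ii) is false for the BHK method. Nevertheless, \cite[Theorem 4.1(ii)]{BHK} can be sharpened for the unmodified method, using only second derivatives. The same argument answers the question, raised in \cite[Section 3]{BHK}, of whether the safeguard is needed.

\begin{proposition}\label{prop:bhk}
Let $N=2$. The BHK method is well defined, with or without its safeguard. If its iterates converge to $x^*$ and $g_2(x^*)\ne0$, then
\[
g_1(x^*)=0\qquad\text{and}\qquad J_{12}(x^*)(H_2^k)^{-1}g_2(x^*)\to0,
\]
where $H_2^k$ is the matrix used at iteration $k$. The same holds with the players exchanged. In particular, the limit is stationary for both players if $J_{12}(x^*)$ and $J_{21}(x^*)$ are injective.
\end{proposition}
{\bf Proof:} Let $\{i,j\}=\{1,2\}$, and let $M_i$ be the mixed Hessian used for player $i$, namely $J_{ij}(x^k)$ or, under the safeguard, zero. Eliminating $d_j$ from the linear system gives
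\begin{equation}\label{schur}
(H_i-t^2M_iH_j^{-1}M_j)\,d_i=-g_i^k+tM_iH_j^{-1}g_j^k.
\end{equation}
For $x^k$ in a bounded set and $t$ small, the system is non-singular and $d$ is uniformly bounded, as in \eqref{pd}. By uniform continuity of $J$ on compact sets,
\begin{equation}\label{small}
\|H_id_i+p_i\|\le t\,\omega(t)\quad\text{if }M_i=J_{ij}(x^k),
\end{equation}
where $\omega$ does not depend on $k$ and $\omega(t)\to0$ as $t\to0$.

Fix $k$. For small $t$, the matrices $M_i$ no longer depend on $t$. If the right-hand side of \eqref{schur} vanishes identically in $t$, then $g_i^k=0$ and $d_i=0$, and player $i$ passes the tests. Otherwise $M_i=J_{ij}(x^k)$, and $\|d_i\|\ge ct$ for some $c>0$ and all small $t$. Then player $i$ passes for small $t$, by \eqref{small} and Lemma \ref{lem:tests} with $\beta=\frac12$. So the method is well defined.

Now let $x^k\to x^*$ with $g_2(x^*)\ne0$. Since $\|g^k\|=O(\|d^k\|)$ and $t_kd^k\to0$, we have $t_k\to0$. Thus, for large $k$, the trials $t=2t_k$ and $t=4t_k$ were tested and rejected. In these trials $\|d_2\|$ is bounded away from zero by \eqref{schur}, so player 2 passes by \eqref{small} and Lemma \ref{lem:tests}. Hence player 1 fails. The safeguard is then inactive, since it gives $d_1=0$ and a pass. Lemma \ref{lem:tests} and \eqref{small} therefore force $\|d_1\|\le2t\omega(t)/\lambda$. With $b^k:=J_{12}(x^k)(H_2^k)^{-1}g_2^k$, equation \eqref{schur} yields
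\[
g_1^k-2t_kb^k=o(t_k),\qquad g_1^k-4t_kb^k=o(t_k).
\]
Subtracting gives $b^k\to0$, and then $g_1^k\to0$. Finally, $\|(H_2^k)^{-1}g_2(x^*)\|\ge\|g_2(x^*)\|/\Lambda$, so $J_{12}(x^*)$ is not injective.
\halmos

We turn to the hypothesis that the iterates converge. The descent conditions alone do not exclude cycles, even when the players share a strictly convex objective.

\begin{example}\label{ex:cycle}\rm
Let $f_1=f_2=\frac12(x_1-x_2)^2+\sqrt{1+x_1^2}+\sqrt{1+x_2^2}$, and use exact Hessians. At $x=(1,1)$ with $t=1$, we find $H_i=1+2^{-3/2}$, $d=z=(-2,-2)$ and $p_i=2+2^{-1/2}=-H_id_i$. Each predicted objective decreases by $2$, so the step is accepted if $\alpha\le\frac13$. By symmetry, both the BHK method and Algorithm \ref{alg1} alternate between $(1,1)$ and $(-1,-1)$.
\end{example}

To prevent this, we specify the matrices $H_i$ and add one test. Let
\[
Q_k:=1+\sum_{j<k}\|s^j\|^2.
\]

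\begin{algo}[Globalized variant]\label{alg2}\rm
Choose $T,\Delta_0>0$ and $0<\lambda<1<\Lambda$. Run Algorithm \ref{alg1} with the following changes.
\begin{description}
\item[Step 2.] Take $H_i:=(1-t)I+tJ_{ii}(x^k)$, so that $A=(1-t)I+tJ(x^k)$. If $A$ is singular or some $H_i$ has an eigenvalue outside $[\lambda,\Lambda]$, halve $t$ and repeat this step.
\item[Step 5.] In addition to \eqref{armijo}--\eqref{size}, require $\|d\|\le\Delta_k$ if $t=1$. If $t<1$, require instead that $s:=td$ satisfy
\begin{equation}\label{extra}
t\Big(\|s\|^2+\|g(x^k+s)+(1-t)d\|\Big)\le\frac{T\|s\|^2}{Q_k+\|s\|^2}.
\end{equation}
\item[Step 6.] Also set $\Delta_{k+1}:=\Delta_k/2$ if $t_k=1$, and $\Delta_{k+1}:=\Delta_k$ otherwise.
\end{description}
\end{algo}

In the rest of this section we assume that $J$ is locally Lipschitz, and we replace $L_k$ by the maximum of $L_k$ and the Lipschitz constant of $J$ on $B_k$. Inequality \eqref{lower} and the statements of Proposition \ref{prop:well} about a trial $t\le\bar t_k$ remain valid. Now $\sup_kL_k<\infty$ holds if the iterates are bounded, or if $J$ is bounded and Lipschitz on $\R^n$.

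\begin{lemma}\label{lem:alg2}
Algorithm \ref{alg2} is well defined. If $\sup_kL_k<\infty$, there is $c>0$ such that $t_k\ge c\min\{1/Q_k,1/\|g^k\|\}$ for all $k$. If, in addition, $\{Q_k\}$ is bounded, then
\begin{equation}\label{concl}
\inf_kt_k>0\qquad\text{and}\qquad\sum_k\|g^k\|^2<\infty.
\end{equation}
\end{lemma}
{\bf Proof:} Let
\[
t\le\min\Big\{\frac12,\ \bar t_k,\ \frac{\min\{1-\lambda,\Lambda-1\}}{1+L_k},\ \frac{\lambda}{4\|g^k\|}\Big\}.
\]
Then the $H_i$ are admissible. Proposition \ref{prop:well} gives \eqref{armijo}--\eqref{size} and $\|s\|\le2t\|z\|\le1$. Case (a) of Lemma \ref{lem:key} applies with $\epsilon=2t^2L_k\|z\|\le tL_k$. Together with \eqref{lower}, it gives $\|d-z\|\le8N^2L_k\|s\|^2/\lambda$. From
\[
g(x^k+s)+(1-t)d=\big[g(x^k+s)-g^k-J(x^k)s\big]+A(d-z)
\]
we see that the left-hand side has norm at most $K_k\|s\|^2$, where $K_k:=L_k/2+8N^2L_k(\Lambda+2L_k)/\lambda$. So \eqref{extra} holds if also $t(1+K_k)\le T/(2Q_k)$. Since $Q_k\ge1$, the first two statements follow.

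If $\{Q_k\}$ is bounded, then \eqref{lower} and the bound on $t_k$ give $\|s^k\|\ge c'\min\{\|g^k\|,1\}$ for some $c'>0$. Since $\sum_k\|s^k\|^2<\infty$, we obtain $\sum_k\|g^k\|^2<\infty$, and then $\inf_kt_k>0$.
\halmos

For weights $w_1,\dots,w_N>0$, write $\langle u,v\rangle_w:=\sum_iw_iu_i^Tv_i$, with norm $\|\cdot\|_w$. The algorithm does not use the weights.

\begin{theorem}\label{thm:global}
Let $J$ be locally Lipschitz, let Assumption \ref{ass} hold, and let $\{x^k\}$ be generated by Algorithm \ref{alg2} from any initial point.
\begin{itemize}
\item[i)] If $x^k\to x^*$, then $g(x^*)=0$. If, moreover, $x^*$ is a regular equilibrium and $(1-\alpha)(1-\beta)>\frac12$, then $t_k=1$ for all large $k$ and the convergence is Q-quadratic.
\item[ii)] Suppose that $\nabla_{x_i}P=w_ig_i$ for all $i$, for some weights and some function $P$ that is bounded below. If $\sup_kL_k<\infty$, then \eqref{concl} holds. In particular, every limit point is stationary for all players.
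\item[iii)] Suppose that, for some weights and some $\bar x\in\R^n$,
\begin{equation}\label{minty}
\langle g(x),x-\bar x\rangle_w\ge0\quad\text{for all }x\in\R^n.
\end{equation}
Then $\{x^k\}$ is bounded and \eqref{concl} holds.
\item[iv)] If $\langle g(x)-g(y),x-y\rangle_w\ge0$ for all $x,y$ and the NEP has an equilibrium, then $\{x^k\}$ converges to an equilibrium.
\end{itemize}
\end{theorem}
{\bf Proof:} Let $U:=\{k:t_k=1\}$. By Steps 5 and 6,
\begin{equation}\label{budget}
\sum_{k\in U}\|s^k\|\le2\Delta_0,\qquad t_k\le T/Q_{k+1}\quad(k\notin U).
\end{equation}
Below, $C$ denotes constants independent of $k$.

To prove (i), suppose that $g(x^*)\ne0$. Since $s^k\to0$, \eqref{lower} gives $t_k\to0$. Also $Q_k=O(k)$, so $\sum_kt_k=\infty$ by Lemma \ref{lem:alg2}. The matrices $A$ of the accepted trials tend to $I$, and case (a) of Lemma \ref{lem:key}, with $\epsilon=2t_kL_k\to0$, gives $d^k\to-g(x^*)$. Hence $g(x^*)^Tx^k\to-\infty$, a contradiction.

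Now let $x^*$ be regular, and let $\hat d^k$ be the direction of the trial $t=1$. By the proof of Theorem \ref{thm:main}(iii), there is $k_0$ such that, for $k\ge k_0$, this trial satisfies \eqref{armijo}--\eqref{size} and $\|x^k+\hat d^k-x^*\|\le\delta_k/4$. In particular, $\frac34\delta_k\le\|\hat d^k\|\le\frac54\delta_k$. Some $k\ge k_0$ belongs to $U$, since otherwise $\Delta_k$ would be eventually constant while $\hat d^k\to0$. For any such $k$,
\[
\|\hat d^{k+1}\|\le\tfrac5{16}\delta_k\le\tfrac5{12}\|\hat d^k\|\le\Delta_k/2=\Delta_{k+1},
\]
so $k+1\in U$. Hence all later steps are unit steps, and \eqref{rate} gives the rate.

To prove (ii), it suffices by Lemma \ref{lem:alg2} to exclude $Q_k\to\infty$. Suppose that this occurs. By \eqref{budget} and \eqref{length}, $x^{k+1}\in B_k$ for all large $k$. The predicted gradients of the accepted trial then satisfy $\|p_i-g_i^k\|\le L_k\|s^k\|$, and Taylor's theorem gives
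\[
P(x^{k+1})-P(x^k)\le t_k\sum_iw_ip_i^Td_i^k+C\|s^k\|^2.
\]
For $k\in U$, the right-hand side is at most $C\|s^k\|^2$ by \eqref{angle}, and these terms are summable. For large $k\notin U$ we have $t_k\le\bar t_k$. By Proposition \ref{prop:well} and Lemma \ref{lem:tests}, the right-hand side is then at most
\[
\Big(C-\frac{\lambda\min_iw_i}{2t_k}\Big)\|s^k\|^2\le-\|s^k\|^2.
\]
Since $P$ is bounded below, $\sum_k\|s^k\|^2<\infty$, a contradiction.

To prove (iii), let $R_k:=\|x^k-\bar x\|_w$. For $k\notin U$ we have $t_k\le\frac12$, and by \eqref{extra} the vector $e^k:=s^k+\frac{t_k}{1-t_k}g^{k+1}$ satisfies
\begin{equation}\label{err}
\|e^k\|_w\le C\frac{\|s^k\|^2}{Q_{k+1}}=C\Big(1-\frac{Q_k}{Q_{k+1}}\Big)\le C\log\frac{Q_{k+1}}{Q_k}.
\end{equation}
By \eqref{minty} at $x^{k+1}$, we have $\langle s^k,x^{k+1}-\bar x\rangle_w\le\|e^k\|_wR_{k+1}$. Insert this into the identities
\begin{align*}
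R_{k+1}^2&=\langle x^k-\bar x,x^{k+1}-\bar x\rangle_w+\langle s^k,x^{k+1}-\bar x\rangle_w\\
&=R_k^2-\|s^k\|_w^2+2\langle s^k,x^{k+1}-\bar x\rangle_w.
\end{align*}
For $k\notin U$ we obtain
\begin{equation}\label{fejer}
R_{k+1}\le R_k+\|e^k\|_w,\qquad R_{k+1}^2\le R_k^2-\|s^k\|_w^2+2\|e^k\|_wR_{k+1}.
\end{equation}
For $k\in U$ we use $R_{k+1}\le R_k+\|s^k\|_w$. Summing, with \eqref{budget} and \eqref{err}, gives
\begin{equation}\label{log}
R_k\le C(1+\log Q_k).
\end{equation}

Suppose that $Q_k\to\infty$. Then $R_{k+1}/Q_{k+1}\to0$, so \eqref{err} and \eqref{fejer} give $R_{k+1}^2\le R_k^2-\frac12\|s^k\|_w^2$ for all large $k\notin U$. By \eqref{budget}, $\{R_k\}$ is then bounded, and the increases of $R_k^2$ over $k\in U$ are summable. Hence $\sum_k\|s^k\|^2<\infty$, a contradiction. So $\{Q_k\}$ is bounded. By \eqref{log} the iterates are bounded, and Lemma \ref{lem:alg2} gives \eqref{concl}.

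Finally, in (iv) each $f_i$ is convex in $x_i$. Thus the stationary points are exactly the equilibria, and each of them satisfies \eqref{minty}. By (iii), the sequence has a stationary limit point, which we now take as $\bar x$. By \eqref{budget}, \eqref{err} and \eqref{fejer}, the increases of $R_k$ are summable, so $R_k$ converges. Its limit is zero, because a subsequence tends to zero.
\halmos

Item (iv) includes convex-concave zero-sum games with a saddle point, as well as Example \ref{ex:cycle}. It needs neither an invertible Jacobian nor global bounds on the derivatives. The same algorithm handles the non-convex games in (ii), and in all cases every iteration satisfies \eqref{armijo}--\eqref{size} for every player. Note also that \eqref{concl} implies $\min_{j\le k}\|g^j\|=o(k^{-1/2})$.

\section{Illustrative Examples}\label{sec:ex}

We compare the BHK method with Algorithm \ref{alg1} on two problems that can be analyzed exactly. In both, $H_1=H_2=1$, so Assumption \ref{ass} implies $\gamma\le\frac23$ and $\theta\le\frac13$.

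\begin{example}\rm
On the game of Example \ref{ex:jam}, Algorithm \ref{alg1} converges to the equilibrium from every initial point. Whichever player commits first, $1+x_2^{k+1}=(1-t_k)(1+x_2^k)$. Thus $x_2^{k+1}=0$ for at most one $k$, and for all other $k$, \eqref{armijo} and \eqref{angle} give $|x_1^{k+1}|\le|x_1^k|$. The sequence is therefore bounded, and Theorem \ref{thm:main}(i) gives $x_2^k\to-1$. For large $k$, \eqref{armijo}--\eqref{size} yield
\[
(x_1^{k+1})^2\le\big(1-2\alpha\theta\gamma t_{\min}(x_2^{k+1})^2\big)(x_1^k)^2,
\]
so $x_1^k\to0$.
\end{example}

The second game appears in \cite[Example 4.3]{BHK}, where it shows that a single step can be arbitrarily short. We construct an entire trajectory that stalls.

\begin{example}\label{ex:strong}\rm
Let $f_1(x)=\frac12x_1^2-2x_1x_2^2$ and $f_2(x)=\frac12x_2^2+x_2$. Both players are strongly convex, $H_1=H_2=1$ are the exact Hessians, and the only equilibrium is $(2,-1)$. At $x=(-u,y)$ with $u,y>0$, put $\rho:=t(1+y)/y$. The BHK direction satisfies
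\[
d_2=-p_2=-(1+y),\qquad d_1=u+2y^2(1-2\rho),\qquad-p_1=u+2y^2(1-\rho)^2.
\]
So \eqref{angle} and \eqref{size} hold for both players exactly when $d_1\ge\gamma|p_1|$, that is,
\begin{equation}\label{phi}
\varphi(\rho)+\frac{(1-\gamma)u}{2y^2}\ge0,\qquad\varphi(\rho):=1-2\rho-\gamma(1-\rho)^2.
\end{equation}
In that case $|d_i|\le|p_i|$, so \eqref{armijo} holds if $t\le2(1-\alpha)$. The function $\varphi$ is decreasing on $[0,\infty)$, with $\varphi(\frac13)\ge\frac1{27}$ and $\varphi(\frac12)=-\gamma/4$.

For a large integer $m$ and $k\ge0$, define
\begin{gather*}
t_k:=2^{-m-\lfloor k/2\rfloor},\qquad y_k:=\prod_{j\ge k}(1-t_j)^{-1}-1,\qquad\rho_k:=\frac{t_k(1+y_k)}{y_k},\\
u_k:=\sum_{j\ge k}2t_jy_j^2(1-2\rho_j)\prod_{l=k}^j(1-t_l)^{-1}.
\end{gather*}
The sum $\sum_{j\ge k}t_j$ equals $4t_k$ for even $k$ and $3t_k$ for odd $k$. Accordingly, $\rho_k=\frac14+O(2^{-m})$ or $\rho_k=\frac13+O(2^{-m})$, uniformly in $k$. It follows that $0<u_k=O(t_k^3)$ and $u_k/y_k^2=O(2^{-m})$. So, for large $m$, at the point $(-u_k,y_k)$ inequality \eqref{phi} holds for $t=t_k$ and fails for every $t\ge2t_k$. The accepted step-size is therefore $t_k$. The identities
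\[
1+y_{k+1}=(1-t_k)(1+y_k),\qquad u_{k+1}=(1-t_k)u_k-2t_ky_k^2(1-2\rho_k)
\]
show that the next iterate is $(-u_{k+1},y_{k+1})$. Thus the BHK method started at $(-u_0,y_0)$ converges to $(0,0)$, where $g_2=1$.

In Algorithm \ref{alg1}, at the same initial point and with $t=1$, player 2 commits first. Then $d_1=-g_1(-u_0,-1)=u_0+2$. For $\alpha\le\frac12$ this step is accepted, and the first iteration reaches $(2,-1)$.
\end{example}

\section{Final remarks}\label{sec:final}

The vanishing step-sizes and the rejected unit steps observed in \cite{BHK} are caused by the simultaneous linearization of all predicted gradients. The descent conditions themselves are compatible with uniform step-sizes and with Newton's local rate, for any number of players, once the moves are fixed from the largest to the smallest.

Some limitations remain. In non-convex games we prove stationarity of the limit, which does not make it a local equilibrium. Outside the classes in Theorem \ref{thm:global}, we do not show that the iterates converge. The step-size bound in Theorem \ref{thm:main}(i) is of order $1/N$, but our estimate of the region of fast convergence deteriorates at least exponentially with $N$, because it allows singular reduced systems. Finally, we have run no numerical experiments, so the practical cost of Step 4 with many players remains to be assessed. A natural next question is whether the correction extends to constrained games.

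\end{document}
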